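\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\sd}{\mathrm{SD}}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Private Aggregation from Shorter Anonymous Messages}
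\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ parties hold elements of $\F_q$ and want to reveal only their sum, up to statistical distance $2^{-\sigma}$, using one round of anonymous messages. Write $L=\log q$. Ghazi, Manurangsi, Pagh and Velingker, and independently Balle, Bell, Gasc\'on and Nissim, showed that $O(1+(\sigma+L)/\log n)$ messages per party suffice. Each of these messages has $L$ bits, and Ghazi et al.\ asked whether shorter ones would do.

We obtain the same number of messages with only $O(\log n+\log L)$ bits in each. More generally, for every length $b$ down to order $\log L$, we give a protocol with $O(1+(\sigma+L)/\log n+L/b)$ messages of $b$ bits.

We also prove a lower bound for every protocol. Together these results show that the optimal communication per party is $\Theta(L+(\sigma+L)\log(2L)/\log n)$ bits whenever $L\le\poly(n)$ or $\sigma=O(L)$. When $n\to\infty$ and $\sigma+\log n=o(L)$, we determine the leading constant: the optimum is $(1+o(1))L(1+\log L/\log n)$. All results hold for every finite abelian group.
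\end{abstract}

\section{Introduction}

In secure aggregation, each of $n\ge2$ parties holds an element of $\F_q$, or more generally of an abelian group $G$ of order $q\ge 2$, and an analyzer is to learn the sum and nothing more. We work in the one-round \emph{anonymized model} of Ishai et al.~\cite{IKOS06}, where the analyzer sees the multiset of all messages sent. A protocol is \emph{$\sigma$-secure} if inputs with equal sums lead to views at statistical distance at most $2^{-\sigma}$. Throughout, $\sigma\ge1$, logarithms are to base two, and
\[ L:=\log q \]
is the length of an input in bits.

In the ``split and mix'' protocol of~\cite{IKOS06}, a party sends $m$ uniformly random additive shares of its input. The main theorem of Ghazi, Manurangsi, Pagh and Velingker~\cite{GMPV20}, also proved by Balle et al.~\cite{BBGN19,BBGN20}, states that
\begin{equation}\label{eq:old}
m=O\Big(1+\frac{\sigma+L}{\log n}\Big)
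\end{equation}
shares give $\sigma$-security. Ghazi et al.\ also showed that no protocol does asymptotically better when $n>2$ and $\sigma\le\poly(n)$.

\paragraph{From Messages to Bits.}
Every share is as long as the whole input, so the communication of split and mix grows quadratically in $L$. The first open question of~\cite{GMPV20} is to close the gap between this cost and the trivial lower bound of $L$ bits, and in particular to decide whether the count~\eqref{eq:old} can be attained with messages of $O(\log n)$ bits. That question is the subject of this paper.

\subsection{Our Results}

Call a protocol \emph{additive} if its messages are elements of a fixed subset of $G$ and the messages of each party sum to its input. An element is transmitted as its index in the subset. All our protocols are additive, so they keep the analyzer of split and mix.

\paragraph{Upper bounds.}
Our main result is that the message length can be reduced exponentially in its dependence on $L$. The only price is the $L/b$ messages needed to write down the input.

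\begin{theorem}[Short messages]\label{th:main}
There is an absolute constant $C$ such that for all $n$, $G$ and $\sigma$, and every integer $b\ge C\log(2L)$, there is a $\sigma$-secure additive protocol in which each party sends
\[ O\Big(1+\frac{\sigma+L}{\log n}+\frac Lb\Big) \]
messages of $b$ bits.
\end{theorem}

For $b=\Theta(\log n+\log L)$ the count is~\eqref{eq:old}. Thus $O(\log n)$-bit messages suffice for all $q\le 2^{\poly(n)}$ and all $\sigma$. For long inputs we can also control the constants.

\begin{theorem}[Leading constant]\label{th:sharp}
Suppose that $n\to\infty$ and $\sigma+\log n=o(L)$. Then there are $\sigma$-secure additive protocols in which each party sends $(1+o(1))L/\log n$ messages of $(1+o(1))\log n+\log L$ bits.
\end{theorem}

If also $L=n^{o(1)}$, a party sends $(1+o(1))L$ bits in total, asymptotically no more than it would without any security.

\paragraph{Lower bound.}
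The next theorem applies to arbitrary encoders and analyzers.

\begin{theorem}[Lower bound on communication]\label{th:lb}
Consider a $\sigma$-secure protocol in which each party sends $m$ messages from an alphabet of size $\ell$.
\begin{enumerate}
\item[(a)] We have
\[ m\log\ell=\Omega\Big(L+\frac{L\log(2L)}{\log n}+\frac{\sigma\log(2L)}{\log(nL)}\Big). \]
For additive protocols, $\log(nL)$ can be replaced by $\log n$.
\item[(b)] If $\ell\le\sqrt L$, then $m=\Omega\big(2^{\sqrt L/2}(L+\sigma/\log n)\big)$.
\item[(c)] If $n\to\infty$ and $\log n=o(L)$, then
\[ m\ge(1-o(1))\frac{L}{\log n}\qquad\text{and}\qquad m\log\ell\ge(1-o(1))\,L\Big(1+\frac{\log L}{\log n}\Big). \]
\end{enumerate}
\end{theorem}

Part (b) shows that the restriction on $b$ in Theorem~\ref{th:main} is necessary up to the value of $C$. Taking $b=\lceil C\log(2L)\rceil$ there and combining the three theorems gives the following.

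\begin{corollary}[Communication complexity of secure aggregation]\label{cor:cc}
If $L\le\poly(n)$ or $\sigma=O(L)$, the least number of bits per party in a $\sigma$-secure protocol is
\[ \Theta\Big(L+\frac{(\sigma+L)\log(2L)}{\log n}\Big). \]
Among additive protocols this holds for all parameters. If $n\to\infty$ and $\sigma+\log n=o(L)$, the least number is $(1+o(1))L(1+\log L/\log n)$.
\end{corollary}

\paragraph{Discussion.}
The results have two limitations. For non-additive protocols, our bounds do not match when both $L=n^{\omega(1)}$ and $\sigma=\omega(L)$. Also, we give a polynomial-time encoder only for the protocol of Section~\ref{sec:protocol}, which attains~\eqref{eq:old} with messages of $2\log n+\log L+O(1)$ bits. For shorter messages and for Theorem~\ref{th:sharp} we prove that suitable encoders exist.

\subsection{Applications and Related Work}

\paragraph{Vector aggregation.}
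Long inputs arise when parties sum vectors, such as model updates or linear sketches. A natural way to shorten messages there is to cut the vector into blocks of $\log n$ bits and run a labeled copy of split and mix on each block. This is within a constant factor of optimal if $\sigma=O(\log n)$ and $L\le\poly(n)$. In general, however, every block pays for the security parameter separately, so the cost involves the product $\sigma L$. See Figure~\ref{fig:comparison}.

\begin{figure}[t]
\centering
\def\arraystretch{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Protocol} & \textbf{Messages} & \textbf{Bits per message} & \textbf{Total bits}\\ \hline\hline
Ishai et al.~\cite{IKOS06} & $\sigma+L$ & $L$ & $L(\sigma+L)$\\ \hline
Ghazi et al.~\cite{GMPV20}, Balle et al.~\cite{BBGN20} & $\frac{\sigma+L}{\log n}$ & $L$ & $\frac{L(\sigma+L)}{\log n}$\\ \hline
The same, blockwise (for $G=\Z_2^L$) & $\frac{\sigma L}{\log^2 n}$ & $\log n$ & $\frac{\sigma L}{\log n}$\\ \hline
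Theorem~\ref{th:main} & $\frac{\sigma+L}{\log n}$ & $\log n$ & $\sigma+L$\\ \hline
Theorem~\ref{th:main} & $\frac{L}{\log L}+\frac{\sigma}{\log n}$ & $\log L$ & $L+\frac{\sigma\log L}{\log n}$\\ \hline\hline
Lower bound (Theorem~\ref{th:lb}) & & & $L+\frac{\sigma\log L}{\log n}$\\ \hline
\end{tabular}
\caption{Cost per party, up to constant factors, when $\sigma$ and $L$ lie between $\log n$ and $\poly(n)$.}
\label{fig:comparison}
\end{figure}

\paragraph{Secure aggregation protocols.}
Balle et al.~\cite{BBGN19,BBGN20} give explicit constants for split and mix: for $n\ge19$, about $(2\sigma+L)/\log(n/e)+2$ shares of $L$ bits suffice. Theorem~\ref{th:sharp} has the same leading term in the message count. Gasc\'on et al.~\cite{GIKLMR24} reduce communication under computational assumptions such as learning parity with noise. Our guarantees are statistical.

\paragraph{Differential privacy.}
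The anonymized model coincides with the shuffled model of differential privacy~\cite{CSUZZ19}. Private summation with short messages is studied in~\cite{GGKMPV20,GKMPS21}. Those protocols output a noisy sum and meet a different privacy definition. We borrow from~\cite{GKMPS21} the idea of sending small multisets that sum to zero and of analyzing them through an integer change of basis.

\subsection{Split and Mix with Short Shares}\label{sec:protocol}

Our simplest protocol uses a public list $g:[r]\to G$ of \emph{small bias}~\cite{NN93}, meaning that
\begin{equation}\label{eq:bias}
|\hat g(\chi)|\le\frac1{4n}\ \text{ for every nontrivial character $\chi$ of $G$},\qquad\text{where }\hat g(\chi):=\E_{a\in[r]}\chi(g(a)).
\end{equation}
By Hoeffding's inequality, a random list violates~\eqref{eq:bias} with probability at most $4q\exp(-r/(64n^2))$, so $r=O(n^2L)$ suffices (cf.~\cite{AR94}). The list is fixed once and for all. On input $x$, a party does the following.
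\begin{enumerate}
\item It picks $y_1,\dots,y_m\in[r]$ independently and uniformly, and sends $g(y_1),\dots,g(y_m)$.
\item It writes $x-\sum_j g(y_j)$ as a sum of digits of $\lceil\log n\rceil$ bits (see Section~\ref{sec:prelim}), and sends each digit as a separate message.
\end{enumerate}

\subsection{Overview of Proofs}

\paragraph{Upper Bounds.}
We analyze the protocol above by a second moment calculation. As in~\cite{BBGN19}, we let the adversary see the last share of each party and shuffle the other positions separately. As in~\cite{GMPV20,BBGN19}, the second moment becomes a sum over partitions of the parties. The new point is that~\eqref{eq:bias} changes each term by only a constant factor per share.

This argument needs an alphabet of size at least $n$. With a far smaller alphabet, we still have to gain $\Omega(\log n)$ bits of security per message. We therefore make the table indices of a party \emph{exactly} $t$-wise uniform, with $t=\Omega(m)$, and add three messages of zero-sum noise. The noise smooths the histogram at scale about $\sqrt n$. In a Taylor expansion of the transcript distribution, the terms of order at most $t$ do not depend on the inputs, and the rest have size $n^{-\Omega(t)}$. This reverses the use of $t$-message marginals in the lower bound of~\cite{GMPV20}.

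For Theorem~\ref{th:sharp} we cannot afford the last share, which doubles the cost. We show that random tables of size $n^{1+o(1)}$ are secure for most inputs. We then reach all inputs by adding a few shares from a sampler, in the spirit of Newman's theorem~\cite{New91}.

\paragraph{Lower Bound.}
The field-dependent terms follow by counting. For the security-dependent term we study the generating polynomial of a party's histogram. Security forces the polynomials of different inputs to nearly agree close to the point $(1,\dots,1)$. Correctness, through a Fej\'er kernel, yields a point where they differ, and this point is nearby if the alphabet is small. The three-circles theorem turns these two facts into a bound on the degree $m$. Generating functions were used for a lower bound on pure differential privacy in~\cite{GGKMPV20}.

\subsection*{Organization of the Rest of the Paper}
Section~\ref{sec:prelim} fixes notation. Theorems~\ref{th:main}, \ref{th:sharp} and~\ref{th:lb} are proved in Sections~\ref{sec:main}, \ref{sec:sharp} and~\ref{sec:lb}. Two auxiliary facts are proved in the appendix.

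\section{Preliminaries}\label{sec:prelim}

\subsection{Protocols and Security}
We use the model of~\cite{GMPV20}. Every party applies the same randomized encoder $\enc:G\to[\ell]^m$ with its own private coins. The \emph{transcript} is the multiset of all $nm$ messages, and the analyzer must always recover $\sum_i x_i$ from it. A party sends $m\lceil\log\ell\rceil$ bits. We identify a multiset with its histogram.

For $\bx\in G^n$, let $\Sigma\bx=\sum_ix_i$ and let $\cS_\bx$ be the law of the transcript. Put $\cB_s=\{\bx:\Sigma\bx=s\}$. The protocol has \emph{error at most $\delta$} if $\sd(\cS_\bx,\cS_{\bx'})\le\delta$ whenever $\Sigma\bx=\Sigma\bx'$, where $\sd$ is statistical distance. It is $\sigma$-secure if it has error at most $2^{-\sigma}$. We write $\|\cdot\|$ for the $\ell_1$ norm of a vector, of a signed measure, or of the coefficients of a polynomial. This norm is submultiplicative.

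\subsection{Digits and Tables}
Write $G=\bigoplus_i\Z_{q_i}$ with $q_i\ge2$, and let $1_i$ generate the $i$th summand. There are at most $L$ summands. The \emph{binary generators} are $\gamma_{i,k}=2^k\cdot1_i$ for $0\le k<\lceil\log q_i\rceil$. Their number $L'$ is at most $2L$. Writing each coordinate of $a\in G$ in base two expresses $a$ as a sum of distinct binary generators, its \emph{binary expansion}. Divide the generators into $\lceil L'/\beta\rceil$ blocks of size at most $\beta$. Then $a$ is the sum of one subset sum from each block. These are its \emph{digits of $\beta$ bits}, and at most $2L\cdot2^\beta$ elements of $G$ occur as digits.

A \emph{table} is a map $[r]\to G$. Given tables $h_1,\dots,h_m$ and $y\in[r]^m$, we write $h(y)=\sum_jh_j(y_j)$. \emph{Random tables} have independent uniform entries. For random tables, the values $h(y)$ are uniform and pairwise independent.

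\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

We treat long and short messages separately.

\begin{theorem}\label{th:long}
For a suitable $m$, the protocol of Section~\ref{sec:protocol} is $\sigma$-secure and uses $O(1+(\sigma+L)/\log n)$ messages from an alphabet of size $O(n^2L)$.
\end{theorem}

\begin{theorem}\label{th:short}
Let $r\ge\max\{256,L\}$ be an integer and let $n\ge r^{100}$. There is a $\sigma$-secure additive protocol with $O(1+\sigma/\log n+L/\log r)$ messages from an alphabet of size at most $r^4$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $r=2^{\lfloor b/300\rfloor}$. If $C$ is large, then $r\ge\max\{256,L\}$ and $\log r=\Omega(b)$. If $n\ge r^{100}$, apply Theorem~\ref{th:short}. Otherwise apply Theorem~\ref{th:long}, whose alphabet has size $O(r^{201})$. This is at most $2^b$ for large $C$.
\end{proof}

\subsection{Bounding Statistical Distance via Collisions}\label{sec:collision}

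Fix tables $h_1,\dots,h_m$. Let $Y$ be a uniform array in $[r]^{n\times m}$ with rows $Y_i$, and let $X=(h(Y_1),\dots,h(Y_n))$. Let $T$ list, for each column of $Y$, the multiset of its entries. Then $T$ determines $\Sigma X$. Given $T$, let $\tilde X$ be uniform on $\cB_{\Sigma X}$, and define
\[ \mix(h)=\sd\big((X,T),(\tilde X,T)\big). \]
Let $\pi_1,\dots,\pi_m$ be independent uniform permutations of $[n]$. Form $Y^\pi$ by moving each entry $Y_{ij}$ to row $\pi_j(i)$ of its column, and define $X^\pi$ from $Y^\pi$ as $X$ is defined from $Y$. By orthogonality of characters,
\begin{equation}\label{eq:fourier}
\bone[X=X^\pi]=q^{-n}\sum_{\chi\in\hat G^n}\ \prod_{i,j}\big(\chi_i\overline{\chi}_{\pi_j(i)}\big)\big(h_j(Y_{ij})\big).
\end{equation}

\begin{lemma}\label{lem:collision}
Let $\cE$ be an event determined by $Y$. Put $p=1-\Pr[\cE]$ and $c=q^{n-1}\Pr[\cE\text{ and }X=X^\pi]$. Then $c-1+2p\ge0$ and $2\mix(h)\le p+\sqrt{c-1+2p}$.
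\end{lemma}
\begin{proof}
Let $\tilde\E$ denote expectation under the law of $(\tilde X,T)$. With respect to this law, let $F$ be the density of $(X,T)$, and let $F_\cE\le F$ be the density of the measure $\Pr[(X,T)\in\cdot\,,\ \cE]$. Thus $F(\bx,T)=q^{n-1}\Pr[X=\bx\mid T]$. Given $Y$, the array $Y^\pi$ is uniform among the arrays with the same $T$. Hence
\[ c=\E[\bone_\cE F(X,T)]=\tilde\E[F_\cE F]\ge\tilde\E[F_\cE^2]. \]
Since $\tilde\E F_\cE=1-p$, we get $\tilde\E(F_\cE-1)^2\le c-1+2p$. Finally, $2\mix(h)=\tilde\E|F-1|\le p+\tilde\E|F_\cE-1|$, and Cauchy--Schwarz finishes the proof.
\end{proof}

We will group the terms of~\eqref{eq:fourier} by the partition of $[n]$ into the level sets of $i\mapsto\chi_i$. For a partition $\cP$ with classes $C_1,\dots,C_k$ of sizes $n_1\ge\dots\ge n_k$, put
\[ N_a=n_1+\dots+n_a,\qquad W(\cP)=\prod_{a=2}^k(N_a/n_a)^{n_a}. \]
At most $q^k$ tuples $\chi$ have partition $\cP$. Let $\nu=\max\{2,n/e\}$, so that $\log\nu\ge\frac13\log n$.

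\begin{fact}\label{fact:partition}
For $0<\varepsilon\le1$ let $m^*(\varepsilon)=3+\lceil\log(2qn/\varepsilon)/\log\nu\rceil$. Then
\[ \sum_{k\ge2}\ \sum_{\cP\text{ with $k$ classes}}q^{k-1}\,W(\cP)^{-m^*(\varepsilon)}\le\varepsilon. \]
\end{fact}

\subsection{Shares of Small Bias}

\begin{proof}[Proof of Theorem~\ref{th:long}]
Take $m=2m^*(4^{-\sigma})$ and $h_1=\dots=h_m=g$. The number of messages is at most $m+\lceil2L/\log n\rceil$, and the alphabet has at most $r+4nL$ elements, as required.

On input $\bx$, the transcript is a function of $(\bx-X,T)$. The law of $(\bx-\tilde X,T)$ depends on $\bx$ only through $\Sigma\bx$. So the error is at most $2\mix(h)$. By Lemma~\ref{lem:collision}, with $\cE$ the sure event, it remains to show that $c\le1+4^{-\sigma}$.

The columns are independent, so~\eqref{eq:fourier} gives
\[ c=\frac1q\sum_{\chi\in\hat G^n}\theta(\chi)^m,\qquad \theta(\chi)=\E_{\pi_1}\prod_{i=1}^n\hat g\big(\chi_i\overline\chi_{\pi_1(i)}\big). \]
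The $q$ constant tuples contribute $1$ in total. Let $\chi$ have partition $\cP$ with $k\ge2$ classes. The word $(\chi_{\pi_1(i)})_i$ is uniform among the
\[ M=\prod_{a=2}^k\binom{N_a}{n_a}\ge W(\cP)\ge2 \]
distinct rearrangements of $\chi$. None of these differs from $\chi$ in exactly one position. For $d\ge2$, at most $\binom nd d!\le n^d$ of them differ in exactly $d$ positions, and for each of those the product has modulus at most $(4n)^{-d}$ by~\eqref{eq:bias}. Therefore
\[ |\theta(\chi)|\le\frac1M\Big(1+\sum_{d\ge2}4^{-d}\Big)=\frac{13}{12M}\le W(\cP)^{-1/2}. \]
Fact~\ref{fact:partition} now gives $c\le1+4^{-\sigma}$.
\end{proof}

\subsection{Small Alphabets via Moment Matching}

For the rest of this section, $r$ and $n$ are as in Theorem~\ref{th:short}, and
\[ t=8+\lceil L/\log r\rceil,\qquad m=13t. \]
Note that $9\le t\le r$ and $q\le r^t$. It is enough to achieve one level of security and then amplify it.

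\begin{lemma}\label{lem:base}
There is an additive protocol with $m+3$ messages, an alphabet of size at most $r^4$, and error at most $\delta:=\frac12n^{-t/8}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:short}]
We use the product argument for indistinguishability amplification (cf.~\cite{MPR07}). Let $k=\lceil8\sigma/(t\log n)\rceil$. Each party splits its input into $k$ uniform additive shares and encodes each share by Lemma~\ref{lem:base}. This is an additive protocol over the same alphabet, with $k(m+3)=O(t+\sigma/\log n)$ messages.

Let $\bx^1,\dots,\bx^k\in G^n$ be the vectors of shares, and reveal their $k$ transcripts separately. Write the transcript law of Lemma~\ref{lem:base} as $\cS_\bx=\cR_{\Sigma\bx}+\Delta_\bx$, where $\cR_s=\cS_{(s,0,\dots,0)}$ and $\|\Delta_\bx\|\le2\delta$. The joint law is $\E\bigotimes_{j=1}^k(\cR_{\Sigma\bx^j}+\Delta_{\bx^j})$. Expand the product, and consider a term with $\cR$ in some position $j$. The vectors $\bx^{j'}$ with $j'\ne j$ are independent and uniform, and together with $\Sigma\bx$ they determine $\Sigma\bx^j$. So the expectation of this term depends only on $\Sigma\bx$. The one remaining term has norm at most $(2\delta)^k$. The error is thus at most $(2\delta)^k\le2^{-\sigma}$.
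\end{proof}

Lemma~\ref{lem:base} has two ingredients.

\subsubsection*{Exactly Uniform Marginals}

We correct an almost $t$-wise uniform distribution by low-degree characters, in the spirit of~\cite{AGM03}. The correction is multiplicative because the support must not grow.

\begin{lemma}\label{lem:twise}
There are tables $h_1,\dots,h_m:[r]\to G$ and, for each $x\in G$, a distribution $\mu_x$ on $\{y\in[r]^m:h(y)=x\}$ under which any $t$ coordinates are independent and uniform.
\end{lemma}
\begin{proof}
Identify $[r]$ with $\Z_r$. Let $\Psi$ be the set of characters of $\Z_r^m$ that depend on at most $t$ coordinates. Then $|\Psi|\le2^mr^t\le r^{m/8+t}$. Put $p_x(y)=qr^{-m}\bone[h(y)=x]$, and define a $\Psi\times\Psi$ matrix by
\[ M^x_{\phi,\psi}=\sum_yp_x(y)\,\overline{\phi(y)}\,\psi(y). \]
For random tables, $\E M^x=I$, and each entry has variance at most $qr^{-m}$ by pairwise independence. So we can fix tables with $\sum_{x,\phi,\psi}|(M^x-I)_{\phi,\psi}|^2\le q^2|\Psi|^2r^{-m}$. By Cauchy--Schwarz, for every $x$,
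\[ \sum_{\phi,\psi}|(M^x-I)_{\phi,\psi}|\le q|\Psi|^2r^{-m/2}\le r^{3t-m/4}=r^{-t/4}\le\tfrac14. \]
Let $\be$ be the unit vector of the trivial character. The vector $c=\sum_{j\ge0}(I-M^x)^j\be$ satisfies $M^xc=\be$ and $\|c-\be\|\le1/3$. Let $\omega=\sum_\psi c_\psi\psi$, so that $|\omega-1|\le1/3$ everywhere. The equation $M^xc=\be$ says that the complex measure $p_x\omega$ has the same Fourier coefficients on $\Psi$ as the uniform distribution. Hence all its $t$-coordinate marginals are uniform. The same is true of its real part $\mu_x=p_x\operatorname{Re}\omega$, which is nonnegative.
\end{proof}

\subsubsection*{Zero-Sum Noise}

Let $A_0$ be the set of entries of these tables, and let $A_1$ be $A_0$ together with all elements $-1_i$. Let $A$ consist of $0$, the binary generators, all partial sums (in a fixed order) of the binary expansions of elements of $A_1$, and the negatives of all these. Then $A_1\subseteq A$ and
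\[ |A|\le2\big(1+2L+2L(13r^2+L)\big)\le r^4. \]
A \emph{move} is a pair $\tau=(a,a')\in A^2$ with $a+a'\in A$. Its vector is
\[ \bd_\tau=\be_a+\be_{a'}-\be_{a+a'}-\be_0\in\Z^A, \]
where the $\be_a$ are the unit vectors. Let $J\le r^8$ be the number of moves, and let
\[ \Lambda=\Big\{v\in\Z^{A_0}:\ \sum_av_a=0\text{ in }\Z,\ \ \sum_av_aa=0\text{ in }G\Big\}\subseteq\Z^A. \]

\begin{lemma}\label{lem:lattice}
There is a homomorphism $u:\Lambda\to\Z^J$ such that $v=\sum_\tau u_\tau(v)\bd_\tau$ and $\|u(v)\|\le16L^2\|v\|$ for all $v\in\Lambda$.
\end{lemma}
\begin{proof}
The coordinates of $v$ and of each $\bd_\tau$ sum to zero, so it suffices to work modulo $\Z\be_0$. We reduce $v$ to zero in three steps. Each step adds move vectors with integer coefficients that are linear in $v$, and we count moves by the $\ell_1$ norm of these coefficients.

For $a\in A_1$, let $\bin(a)$ be the sum of $\be_\gamma$ over the generators $\gamma$ in the expansion of $a$. Telescoping along the partial sums writes $\bin(a)-\be_a$ as a fixed sum of at most $L'$ move vectors. So at most $L'\|v\|$ moves turn $v$ into
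\[ c=\sum_av_a\bin(a)=\sum_{i,k}c_{i,k}\be_{\gamma_{i,k}},\qquad\|c\|\le L'\|v\|. \]

Since $\sum_av_aa=0$, we have $\sum_k2^kc_{i,k}=q_iz_i$ for integers $z_i$, and $\sum_i|z_i|\le\|c\|$. The vector $\rho_i=\be_{1_i}+\bin(-1_i)$ has norm at most $L'+1$. Using the move $(1_i,-1_i)$, it is also a sum of at most $L'+1$ move vectors. So at most $(L'+1)\|c\|$ moves turn $c$ into $c'=c-\sum_iz_i\rho_i$. This vector has $\|c'\|\le(L'+2)\|c\|$, and $\sum_k2^kc'_{i,k}=0$ for each $i$.

It follows that the carries $s_{i,k}=\sum_{l\le k}2^{l-k-1}c'_{i,l}$ are integers and vanish for the last $k$. They satisfy $\sum_{i,k}|s_{i,k}|\le\|c'\|$ and
\[ c'=\sum_{i,k}s_{i,k}\big(2\be_{\gamma_{i,k}}-\be_{\gamma_{i,k+1}}\big), \]
where the last $k$ is omitted for each $i$. This is a combination of the moves $(\gamma_{i,k},\gamma_{i,k})$. In total we used at most $L'(2L'+4)\|v\|\le16L^2\|v\|$ moves.
\end{proof}

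\subsubsection*{Putting Things Together}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
On input $x$, a party draws $y\sim\mu_x$ and sends the \emph{table messages} $h_1(y_1),\dots,h_m(y_m)$. It also picks a uniform move $(a,a')$ and tosses a fair coin. It sends $a,\ a',\ -a-a'$ on heads, and $a+a',\ 0,\ -a-a'$ on tails. This protocol is additive with alphabet $A$.

First compare two inputs that have equal sums and differ only at two parties. Condition on the table messages of the other parties, and on the moves (but not the coins) of all parties. These have the same law under both inputs. Let $n_\tau$ be the number of parties that chose $\tau$. By the Chernoff bound, $n_\tau\ge n/(2J)$ for all $\tau$, except with probability
\[ Je^{-n/(8J)}\le ne^{-\sqrt n}\le n^{-t/4}. \]
Here we used $t\le r\le n^{1/100}$. Assume from now on that these bounds on $n_\tau$ hold.

Let $v$ be the histogram of the $2m$ table messages of the two parties, and let $v_0$ be one fixed possible value of it. Under both inputs, $v-v_0\in\Lambda$ and $\|v-v_0\|\le4m$. By Lemma~\ref{lem:lattice},
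\[ \tilde u=u(v-v_0)+64r^2m\cdot(1,\dots,1) \]
is a nonnegative integer vector with $\|\tilde u\|\le64r^2m(J+1)\le D:=r^{13}$. Let $B_\tau$ be the number of heads among the parties that chose $\tau$. The transcript is a fixed vector plus $\sum_\tau(\tilde u_\tau+B_\tau)\bd_\tau$, so it suffices to compare the two laws of $\tilde u+B$. In multi-index notation, the generating polynomial of $\tilde u+B$ is
\begin{equation}\label{eq:newton}
\E[z^{\tilde u}]\,H(z)=\sum_{|\alpha|\le D}\E\Big[\binom{\tilde u}{\alpha}\Big](z-1)^\alpha H(z),\qquad H(z)=\prod_\tau\Big(\frac{1+z_\tau}2\Big)^{n_\tau}.
\end{equation}

The map $u$ extends to a real linear map, so $\binom{\tilde u}{\alpha}$ is a polynomial of degree at most $|\alpha|$ in $v$. It is therefore a sum of functions that each depend on at most $|\alpha|$ of the $2m$ table indices. By Lemma~\ref{lem:twise}, the terms of~\eqref{eq:newton} with $|\alpha|\le t$ are the same under both inputs.

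For the other terms, let $N=\lfloor n/(2JD)\rfloor\ge n/(4r^{21})$. By unimodality of the binomial coefficients,
\[ \Big\|(z_\tau-1)\Big(\frac{1+z_\tau}2\Big)^N\Big\|=2\binom N{\lfloor N/2\rfloor}2^{-N}\le\frac2{\sqrt N}. \]
Since $n_\tau\ge DN$, each factor of $(z-1)^\alpha$ can be paired with its own $N$ factors of $H$. This gives $\|(z-1)^\alpha H\|\le(2/\sqrt N)^{|\alpha|}$. Moreover,
\[ \sum_{|\alpha|=s}\binom{\tilde u}\alpha=\binom{\|\tilde u\|}s\le D^s\qquad\text{and}\qquad\frac{2D}{\sqrt N}\le\frac{r^{24}}{\sqrt n}\le n^{-1/4}. \]
Under either input, the terms with $|\alpha|>t$ thus have total norm at most $\sum_{s>t}n^{-s/4}\le n^{-t/4}$. After removing the conditioning, the two transcripts are at distance at most $2n^{-t/4}$.

Any two inputs with equal sums are linked by fewer than $n$ such two-party changes. The error is therefore at most $2n^{1-t/4}$, which is at most $\frac12n^{-t/8}$ because $t\ge9$ and $n\ge256^{100}$.
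\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}\label{sec:sharp}

We prove a non-asymptotic version. Recall that $\nu=\max\{2,n/e\}$.

\begin{theorem}\label{th:width}
For every integer $2\le w\le n$, there is a $\sigma$-secure additive protocol with
\[ \Big(1+\frac1w\Big)\frac L{\log\nu}+O\Big(\frac{\sigma+\log n}{\log w}\Big) \]
messages from an alphabet of size $O(nw^2(L+\sigma+\log n))$.
\end{theorem}

Theorem~\ref{th:sharp} follows by taking $w=\lceil\max\{n^\eta,\log n\}\rceil$ with $\eta=\sqrt{(\sigma+\log n)/L}=o(1)$. Indeed, then $w\to\infty$, $w=n^{o(1)}$, and $(\sigma+\log n)/\log w\le\eta L/\log n$.

In this section we set
\[ \varepsilon=\frac{4^{-\sigma}}{100},\quad m_1=m^*(\varepsilon),\quad t=\Big\lceil\frac{\log(n/\varepsilon)}{\log w}\Big\rceil,\quad m_2=\Big\lceil\frac{m_1}w\Big\rceil+t,\quad m=m_1+m_2,\quad r=5nw^2. \]

\subsection{Security for Most Inputs}

We use the notation of Section~\ref{sec:collision}. Let $\cR_s$ be the law of $T$ given $\Sigma X=s$, chosen arbitrarily if this event is impossible. Let $\cT_\bx$ be the law of $T$ given $X=\bx$. If some $x_i$ is not a value of $h$, let $\cT_\bx$ instead be the point mass at a new symbol $\bot$. Define $f(\bx)=\sd(\cT_\bx,\cR_{\Sigma\bx})$, which equals $1$ in the latter case.

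\begin{lemma}\label{lem:average}
There are tables $h_1,\dots,h_m:[r]\to G$ such that $\E f(V)\le4\sqrt\varepsilon$ for uniform $V\in G^n$.
\end{lemma}
\begin{proof}
Call an entry of $Y$ \emph{unique} if its value occurs only once in its column. Let $\cE$ be the event that every row has at least $m_1$ unique entries. The entries of a fixed row fail to be unique independently, each with probability at most $n/r$. Since $m/m_2\le w+1$,
\[ p=1-\Pr[\cE]\le n\binom m{m_2}\Big(\frac nr\Big)^{m_2}\le n\Big(\frac{e(w+1)}{5w^2}\Big)^{m_2}\le nw^{-t}\le\varepsilon. \]

Take random tables. Fix $Y\in\cE$ and $\pi$, and average~\eqref{eq:fourier} over the tables. The product belonging to $\chi$ is a character of the table entries, so it averages to $0$ or $1$. If $Y_{ij}$ is unique, the entry $h_j(Y_{ij})$ occurs in just one factor. So the average is $0$ unless $\chi_i=\chi_{\pi_j(i)}$ for every unique $Y_{ij}$.

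We bound the probability of this condition over $\pi$ when $\chi$ has partition $\cP$ with classes $C_1,\dots,C_k$. In each column $j$, expose $\pi_j(i)$ for the rows $i$ with unique entries, taking the classes in the order $C_k,\dots,C_2$. Suppose that $i\in C_a$, that all rows exposed so far were mapped into their own classes, and that $s$ of them lie in $C_a$. Then at least $N_a-s$ targets remain, and exactly $n_a-s$ of the remaining targets are in $C_a$. So $\pi_j(i)\in C_a$ with probability at most $n_a/N_a$. The rows of $C_a$ contain at least $m_1n_a$ unique entries in all, so the condition holds with probability at most $W(\cP)^{-m_1}$.

By Fact~\ref{fact:partition}, the quantity $c$ of Lemma~\ref{lem:collision} satisfies $\E_hc\le1+\varepsilon$. That lemma and Jensen's inequality give
\[ \E_h\mix(h)\le\tfrac12\big(\varepsilon+\sqrt{3\varepsilon}\big)\le2\sqrt\varepsilon. \]
By pairwise independence, the expected collision probability of $h(Y_1)$ is at most $1/q+r^{-m}$. Hence $\E_h\sd(X,V)\le\frac n2\sqrt{qr^{-m}}\le\sqrt\varepsilon$, where we used $r^m\ge n^3\nu^{m_1-3}\ge n^3q/\varepsilon$.

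Finally, $\E f(V)$ is the distance between the laws $(V,\cT_V)$ and $(V,\cR_{\Sigma V})$. The first is within $\sd(X,V)$ of $(X,T)$. The second is within $\sd(\tilde X,V)=\sd(\Sigma X,\Sigma V)\le\sd(X,V)$ of $(\tilde X,T)$. So $\E f(V)\le\mix(h)+2\sd(X,V)$, whose mean over the tables is at most $4\sqrt\varepsilon$.
\end{proof}

\subsection{From Most Inputs to All Inputs}

Subtracting a uniform share would make every input uniform, as in~\cite{BBGN19}, but that share costs $L$ bits. We replace it by $t$ short shares.

\begin{fact}\label{fact:sampler}
Let $\cF$ be a nonempty finite family of functions $G\to[0,1]$. There are tables $g_1,\dots,g_t:[r']\to G$ with $tr'\le16w^2(\log|\cF|+2t)$ such that
\[ \Big|\E_{z\in[r']^t}\phi(g(z))-\E_{s\in G}\phi(s)\Big|\le w^{-t}\qquad\text{for all }\phi\in\cF. \]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{th:width}]
Fix $h$ as in Lemma~\ref{lem:average}. Apply Fact~\ref{fact:sampler} to the at most $2q^n$ functions
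\[ s\mapsto\E_Vf(x_1,\dots,x_{i-1},x_i-s,V_{i+1},\dots,V_n),\qquad i\in[n],\ x_1,\dots,x_i\in G. \]
Let $\bs=(s_1,\dots,s_n)$ consist of independent copies of $g(z)$. Replacing $s_n,\dots,s_1$ in turn by uniform elements shows that, for every $\bx\in G^n$,
\begin{equation}\label{eq:all}
\E_\bs f(\bx-\bs)\le\E f(V)+nw^{-t}\le5\sqrt\varepsilon<1.
\end{equation}
In particular, every $x\in G$ has a representation $x=g(z)+h(y)$. Fix one for each $x$.

On input $x$, a party picks $z$ uniformly, and then picks $y$ uniformly subject to $h(y)=x-g(z)$. If there is no such $y$, it uses the fixed representation of $x$ instead. It sends all $g_k(z_k)$ and all $h_j(y_j)$. This protocol is additive. It uses $m+t=m_1+\lceil m_1/w\rceil+2t$ messages from an alphabet of size at most $mr+tr'$, and both numbers obey the stated bounds.

Condition on the values of $z$ that the parties first picked, and let $\bs$ be the resulting shifts. Consider the ideal transcript made of the corresponding entries of $g$, together with the entries of $h$ indexed by a sample from $\cR_{\Sigma\bx-\Sigma\bs}$. If no party uses its fixed representation, the column multisets of the parties' $y$'s have law $\cT_{\bx-\bs}$. Otherwise $f(\bx-\bs)=1$. In both cases the real transcript is within $f(\bx-\bs)$ of the ideal one. The ideal law depends on $\bx$ only through $\Sigma\bx$, so by~\eqref{eq:all} the error is at most $10\sqrt\varepsilon=2^{-\sigma}$.
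\end{proof}

\section{Lower Bound Proofs}\label{sec:lb}

Fix a $\sigma$-secure protocol with $m$ messages from $[\ell]$. The output of a party is one of $N=\binom{m+\ell-1}m$ histograms in $\{0,\dots,m\}^\ell$. As observed in~\cite{GMPV20}, different inputs never produce the same histogram, since the analyzer would then err once the other parties' messages are fixed. Therefore
\begin{equation}\label{eq:count}
q\le N\le\min\{\ell^m,(m+1)^\ell\}.
\end{equation}
In particular $\ell\ge2$ and $m\log\ell\ge L$.

\subsection{Field-Dependent Bound}

We first recall a counting bound from~\cite{GMPV20}. A transcript can arise from at most $n^{nm}$ inputs, because an assignment of its messages to parties determines the input. On the other hand, for each $\bx\in\cB_0$, a sample from $\cS_{(0,\dots,0)}$ can arise from $\bx$ with probability at least $1/2$. So $q^{n-1}/2\le n^{nm}$, that is,
\begin{equation}\label{eq:field}
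m\ge m_0:=\frac{(n-1)L-1}{n\log n}.
\end{equation}
Together with $m\ge1$, this gives $m=\Omega(L/\log n)$.

\begin{proof}[Proof of Theorem~\ref{th:lb}(c)]
Here $m_0=(1-o(1))L/\log n\to\infty$, which is the first claim. If $\ell\ge m$, then $q\le N\le(2e\ell/m)^m$, and so
\[ m\log\ell\ge L+m\log\frac m{2e}\ge L+m_0\log\frac{m_0}{2e}=(1-o(1))\Big(L+\frac{L\log L}{\log n}\Big). \]
If $\ell<m$, then $q\le N\le4^m$, so $m\ge L/2$. Either $m\ge L^2$, or~\eqref{eq:count} gives $\ell\ge L/\log(L^2+1)$. In both cases $m\log\ell=\Omega(L\log L)$, which eventually exceeds the claimed bound.
\end{proof}

\subsection{Security-Dependent Bound}

For $z\in\mathbb C^\ell$, let $P_x(z)=\E[z^v]$, where $v$ is the histogram of $\enc(x)$. Put $U=\frac1q\sum_xP_x$ and $Q_x=P_x-U$. The generating polynomial of $\cS_\bx$ is $\prod_iP_{x_i}$.

For uniform $V\in G^n$, the inputs $V$ and $(x,V_1+V_2-x,V_3,\dots,V_n)$ have equal sums. Averaged over $V$, their transcripts have generating polynomials $U^n$ and $P_xU^{n-1}$. Hence
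\begin{equation}\label{eq:small}
\|Q_xU^{n-1}\|\le2^{1-\sigma}\qquad\text{for all }x\in G.
\end{equation}
For $\kappa\le2$ and $0<\eta\le1$, call $z$ a \emph{$(\kappa,\eta)$-witness} if $|z_a-1|\le\kappa$ for all $a$ and $|Q_x(z)|\ge\eta$ for some $x$.

\begin{lemma}\label{lem:witness}
There is a $(\kappa,\eta)$-witness with $\kappa=\min\{2,\,2\pi q^{-1/(2\ell)}\}$ and $\eta=1/(2N)$. An additive protocol also has a $(2,1)$-witness.
\end{lemma}

\begin{lemma}\label{lem:circles}
If there is a $(\kappa,\eta)$-witness, then
\[ \sigma=O\big(m\log n+\log(1/\eta)\big)\qquad\text{and}\qquad\frac\sigma{\log n}=O\big(1+\kappa m+\log(1/\eta)\big). \]
\end{lemma}

We first show how these lemmas complete the proof of the lower bound.

\begin{proof}[Proof of Theorem~\ref{th:lb}(a) and (b)]
Suppose that $\ell\le\sqrt L$. By~\eqref{eq:count}, $\log(m+1)\ge L/\ell\ge\sqrt L\ge\ell$. Therefore
\[ 1\le L\le\log N\le\log^2(m+1)=O(\sqrt m)=O\big(m2^{-\sqrt L/2}\big). \]
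Lemma~\ref{lem:witness} gives a witness with $\kappa\le2\pi2^{-\sqrt L/2}$ and $\eta=1/(2N)$. The second bound of Lemma~\ref{lem:circles} then yields $\sigma/\log n=O(m2^{-\sqrt L/2})$. This proves (b), which implies (a) in this case.

Suppose now that $\ell>\sqrt L$, so that $\log\ell\ge\frac13\log(2L)$. The first two terms of (a) follow from~\eqref{eq:count} and~\eqref{eq:field}. Since $N\le\ell^m$, the first bound of Lemma~\ref{lem:circles} gives $\sigma=O(m\log(n\ell))$. Hence
\[ m\log\ell=\Omega\Big(\frac{\sigma\log\ell}{\log n+\log\ell}\Big)=\Omega\Big(\frac{\sigma\log(2L)}{\log(nL)}\Big). \]
For an additive protocol, the $(2,1)$-witness gives $\sigma=O(m\log n)$ instead, and the denominator becomes $\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Write $U[v]$ for the coefficient of $z^v$ in $U$, and likewise for other polynomials. Let $v^*$ maximize $U[v]$, so that $U[v^*]\ge1/N$. Exactly one input $x$ can produce $v^*$, and it has $P_x[v^*]=qU[v^*]$. Let $M=m+1$ and $s=\lceil Mq^{-1/(2\ell)}\rceil\le M$, and consider the Fej\'er kernel
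\[ K(v)=\prod_{a=1}^\ell\bigg|\frac1s\sum_{j=0}^{s-1}e^{2\pi\mathrm ij(v_a-v_a^*)/M}\bigg|^2. \]
It is nonnegative, and $K(v^*)=1$. By Parseval's identity, its sum over $\{0,\dots,m\}^\ell$ is $(M/s)^\ell\le\sqrt q$. The choice of $v^*$ now gives
\[ \sum_vQ_x[v]K(v)\ge(q-\sqrt q)\,U[v^*]\ge\frac1{2N}. \]
Expanding the squares shows that $K(v)$ is an average of terms $z^{v-v^*}$, with $z_a=e^{2\pi\mathrm ij_a/M}$ and $|j_a|\le s-1$. So one such $z$ has $|Q_x(z)|\ge1/(2N)$. It satisfies $|z_a-1|\le\min\{2,\,2\pi(s-1)/M\}\le\kappa$.

For an additive protocol, the alphabet is a subset of $G$. Take $z_a=\chi(a)$ for a nontrivial character $\chi$. Then $P_x(z)=\chi(x)$ and $U(z)=0$, so $Q_0(z)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circles}]
Let $z$ and $x$ be as in the definition of a witness. Define univariate polynomials
\[ \Phi(\zeta)=Q_x\big(\bone+\zeta(z-\bone)\big),\qquad\Gamma(\zeta)=U\big(\bone+\zeta(z-\bone)\big)^{n-1}, \]
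where $\bone=(1,\dots,1)$. Then $|\Phi(1)|\ge\eta$ and $\Gamma(0)=1$. From $\|Q_x\|\le2$ and~\eqref{eq:small},
\[ |\Phi(\zeta)|\le2(1+\kappa|\zeta|)^m,\qquad|\Phi(\zeta)\Gamma(\zeta)|\le2^{1-\sigma}(1+\kappa|\zeta|)^{nm}. \]
Put $c=1+2\kappa m$. On the disc $|\zeta|\le1/n$ we get $\log|\Phi|\le c$ and $\log|\Phi\Gamma|\le c-\sigma$.

By Jensen's formula, the mean of $\log|\Gamma|$ on the circle $|\zeta|=1/n$ is nonnegative. So $\log|\Phi|-c$ is a nonpositive subharmonic function on the disc whose mean on the boundary is at most $-\sigma$. At half the radius the Poisson kernel is at least $1/3$. Therefore $\log|\Phi|\le c-\sigma/3$ on the circle $|\zeta|=1/(2n)$.

Apply Hadamard's three-circles theorem with radii $1/(2n)$, $1$ and $R>1$. With $\lambda=\log R/\log(2nR)$, it gives
\[ \log\eta\le\lambda(c-\sigma/3)+(1-\lambda)\big(1+m\log(1+\kappa R)\big), \]
and hence
\[ \frac{\lambda\sigma}3\le2+2\kappa m+m\log(1+\kappa R)+\log(1/\eta). \]
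The choice $R=2n$ has $\lambda=1/2$ and gives the first bound. The choice $R=2$ has $\lambda=1/\log(4n)$ and gives the second.
\end{proof}

\section{Conclusion and Open Questions}

The message count of split and mix can be attained with messages of $O(\log n+\log\log q)$ bits. We have determined the total communication of secure aggregation up to a constant factor for all $q\le2^{\poly(n)}$ and all $\sigma$, and up to a factor $1+o(1)$ for long inputs and many parties.

One range remains open. When $L=n^{\omega(1)}$ and $\sigma=\omega(L)$, we have not ruled out that a non-additive protocol beats Theorem~\ref{th:main}. A bound $m=\Omega(\sigma/\log n)$ for arbitrary protocols and alphabets would close this gap. A second question is whether the guarantees of Theorems~\ref{th:sharp} and~\ref{th:short} can be met, for every group, by encoders that run in polynomial time.

\begin{thebibliography}{99}

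\bibitem{AGM03} N.~Alon, O.~Goldreich, Y.~Mansour. Almost $k$-wise independence versus $k$-wise independence. \emph{Information Processing Letters} 88, 2003.

\bibitem{AR94} N.~Alon, Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms} 5, 1994.

\bibitem{BBGN19} B.~Balle, J.~Bell, A.~Gasc\'on, K.~Nissim. Improved summation from shuffling. arXiv:1909.11225, 2019.

\bibitem{BBGN20} B.~Balle, J.~Bell, A.~Gasc\'on, K.~Nissim. Private summation in the multi-message shuffle model. \emph{CCS}, 2020. arXiv:2002.00817.

\bibitem{CSUZZ19} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, M.~Zhilyaev. Distributed differential privacy via shuffling. \emph{EUROCRYPT}, 2019.

\bibitem{GIKLMR24} A.~Gasc\'on, Y.~Ishai, M.~Kelkar, B.~Li, Y.~Ma, M.~Raykova. Computationally secure aggregation and private information retrieval in the shuffle model. \emph{CCS}, 2024. IACR ePrint 2024/870.

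\bibitem{GGKMPV20} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, R.~Pagh, A.~Velingker. Pure differentially private summation from anonymous messages. \emph{ITC}, 2020. arXiv:2002.01919.

\bibitem{GKMPS21} B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, A.~Sinha. Differentially private aggregation in the shuffle model: almost central accuracy in almost a single message. \emph{ICML}, 2021. arXiv:2109.13158.

\bibitem{GMPV20} B.~Ghazi, P.~Manurangsi, R.~Pagh, A.~Velingker. Private aggregation from fewer anonymous messages. \emph{EUROCRYPT}, 2020. arXiv:1909.11073.

\bibitem{IKOS06} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, A.~Sahai. Cryptography from anonymity. \emph{FOCS}, 2006.

\bibitem{MPR07} U.~Maurer, K.~Pietrzak, R.~Renner. Indistinguishability amplification. \emph{CRYPTO}, 2007.

\bibitem{NN93} J.~Naor, M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing} 22, 1993.

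\bibitem{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters} 39, 1991.

\end{thebibliography}

\appendix

\section{Proofs of the Auxiliary Facts}

\begin{proof}[Proof of Fact~\ref{fact:partition}]
Fix $k\ge2$ and sizes $n_1\ge\dots\ge n_k$, and let $W$ be the corresponding value of $W(\cP)$. For $a\ge2$ we have $N_a/n_a\ge2$. So the number of partitions with these sizes is at most
\[ \prod_{a=2}^k\binom{N_a}{n_a}\le\prod_{a=2}^k(eN_a/n_a)^{n_a}\le W^3. \]
Next, $(N_a/n_a)^{n_a}\ge(N_a/n_a)2^{n_a-1}\ge N_a\ge\max\{2,an/k\}$. Since $k!\ge(k/e)^{k-1}$, it follows that $W\ge\nu^{k-1}$. There are at most $n^{k-1}$ sequences of $k$ sizes. The sum in question is therefore at most
\[ \sum_{k\ge2}\big(qn\,\nu^{3-m^*(\varepsilon)}\big)^{k-1}\le\sum_{k\ge2}(\varepsilon/2)^{k-1}\le\varepsilon.\qedhere \]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:sampler}]
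Let $p$ be the least positive even integer with $pt>\log|\cF|$, and let $r'=16pw^2$. Then $tr'$ obeys the stated bound. Take random tables, and define
\[ (T_k\psi)(x)=\frac1{r'}\sum_{a\in[r']}\psi(x+g_k(a)). \]
If $\psi:G\to\mathbb R$ has mean zero, so does $T_k\psi$. For fixed $x$ and such a $\psi$, the variables $\xi_a=\psi(x+g_k(a))$ are independent and centered. Symmetrization, Khintchine's inequality and convexity give
\[ \E\Big|\sum_a\xi_a\Big|^p\le2^pp^{p/2}\,\E\Big(\sum_a\xi_a^2\Big)^{p/2}\le(4pr')^{p/2}\E_{s\in G}|\psi(s)|^p. \]
Hence $\E_{g_k}|(T_k\psi)(x)|^p\le(2w)^{-p}\E_s|\psi(s)|^p$ for every $x$.

Apply this $t$ times, starting from $\psi=\phi-\E\phi$ with $\phi\in\cF$. We obtain $\E|(T_t\cdots T_1\psi)(0)|^p\le(2w)^{-pt}$. The quantity $(T_t\cdots T_1\psi)(0)$ is exactly the error to be bounded. By Markov's inequality, its modulus exceeds $w^{-t}$ with probability at most $2^{-pt}<1/|\cF|$. A union bound over $\cF$ completes the proof.
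\end{proof}

\end{document}
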